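\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf $\alpha$-Potential Functions without State Augmentation for
$N$-Player Stochastic Linear-Quadratic Differential Games}
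\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the $\alpha$-potential approach to stochastic
linear-quadratic (LQ) differential games needs an augmented state. We consider
open-loop $N$-player games with deterministic coefficients, a Brownian
filtration and controls in $\cH^2$-balls. The drift and the diffusion may depend
on the whole $n$-dimensional state and on all controls. The known potential,
obtained from linear derivatives, is the cost of a control problem in dimension
$n(N+1)$. We construct an explicit potential on the original state and prove
that its error is at most $4r+1$ times the error of the augmented one. Here
$r\le n$ is the largest dimension of the invariant subspace generated by one
player's control. If an $n\times n$ Riccati equation has a strongly regular
solution and the resulting control is admissible, this gives an open-loop
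$\alpha$-Nash equilibrium that is a feedback of the original state alone. The
linear order of the loss is optimal. In a family of two-player price impact
games, every potential given by a running and a terminal cost of the original
state, quadratic or not, loses a factor of at least $n/2-\varepsilon$. In the
same family, the best LQ potential with $m<n$ auxiliary states loses a factor of
order $n/(m+1)$.
\end{abstract}

\section{Introduction}

In a potential game \cite{MS}, one function records how every unilateral
deviation changes the cost of the deviating player, and the minimizers of this
function are Nash equilibria. For differential games the idea is most useful
when the potential is the cost of an optimal control problem for the state of
the game \cite{FH}, because dynamic programming then produces a state feedback.

The $\alpha$-potential framework of Guo, Li and Zhang \cite{GLZ}, which builds
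on the linear derivatives of \cite{GZ}, allows an error $\alpha$ and covers many
more games. Its potential, however, involves variational processes as well as
the state, and in general it leads to a conditional McKean--Vlasov problem. For
distributed games with linear dynamics, \cite{GLZjump} reduces this to a problem
of twice the original dimension. Hao and Shi \cite{HS} treat LQ games with fully
coupled dynamics and controlled diffusion. For a state in $\R^n$ they obtain an
LQ problem in $\R^{n(N+1)}$. They observe that its minimizer is a feedback of
the augmented state, and so lies outside the class of state feedback policies.

Potentials on the original state are known under structural conditions. When
each player drives a separate state, \cite[Theorem~3.2]{GLZjump} gives one for
costs with symmetric mixed derivatives. Guo, Wang and Zhang
\cite[Theorem~2.1]{GWZ} remove the symmetry and allow nonlinear dynamics, again
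for separate states; see also \cite{PZ} for distributed policies. For
deterministic LQ games with a common state, \cite{VKS} averages the players'
state weights. The error is then measured by the distance of the weights from
their average, and not by the asymmetry of the mixed derivatives.

We ask the following question about the coupled games of \cite{HS}. \emph{Can the
augmented state be dropped, and by how much must $\alpha$ then increase?} Let
$\Phi$ be the potential of \cite{HS}, and let $\alpha(\Xi)$ be the exact error of
a candidate potential $\Xi$. We work with deterministic coefficients, a Brownian
filtration and controls in $\cH^2$-balls of a common radius.

\begin{itemize}
\item First, we build from $N$ Lyapunov equations an LQ cost $\Psi$ on the
original state, and we prove in Theorem~\ref{thm:main} that
\[
\alpha(\Psi)\le(4r+1)\,\alpha(\Phi).
\]
The number $r\le n$ is defined in Section~\ref{sec:game}. The factor does not
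otherwise depend on $N$, the horizon or the coefficients. In particular, every
exact potential game in this class has an exact potential on the original state.

\item Second, we minimize $\Psi$ through one $n\times n$ Riccati equation. Under
solvability and admissibility hypotheses of the kind used in \cite{HS}, the
minimizer is an affine feedback of the original state
(Theorem~\ref{thm:feedback}).

\item Third, we show that no other construction avoids a loss linear in $n$
(Theorem~\ref{thm:lower}). For all $n$ and $\varepsilon>0$ there is a two-player
game in which every functional $\Xi$ given by a running and a terminal cost of
the original state satisfies $\alpha(\Xi)\ge(n/2-\varepsilon)\alpha(\Phi)$. For
these games we also find, up to absolute constants, the least error of an LQ
potential with $m<n$ auxiliary states.
\end{itemize}

The error of $\Phi$ is governed by the operators that represent the asymmetry of
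the mixed second derivatives. The error of $\Psi$ is governed by their causal
parts. Passing to the causal part is a triangular truncation, which is unbounded
in general \cite{KP}, so the finite dimension of the state has to be used. For
deterministic dynamics, estimates of this type belong to the theory of Hankel
singular values \cite{Glover} and of weighted Hardy inequalities
\cite{Muck,MatrixHardy}, and we claim no novelty for that case of
Theorem~\ref{thm:causal}. Our proof adapts the Bellman function with a parameter
of Culiuc and Treil \cite{CT}, which goes back to \cite{NPTV}. Two further steps
are needed here. One is a storage function that works under multiplicative
noise. The other passes from operator norms to the sums of norms that define
$\alpha$, without a loss in $N$.

Section 2 describes the game. Section 3 estimates causal parts. Section 4
constructs $\Psi$, bounds its error and minimizes it. Section 5 proves the lower
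bounds in a price impact game, and Section 6 lists some open questions.

\subsection*{Notation used in this paper}

Fix $0\le t<T$. Let $W=(W^1,\dots,W^{d_W})$ be a Brownian motion on $[0,T]$, and
let $\mathbb F=(\mathcal F_s)$ be its augmented natural filtration. We write
$\cH^2$ for the Hilbert space of progressively measurable processes on $[t,T]$
with inner product $\ip vw=\E\int_t^Tv_s^\top w_s\,ds$. The dimension of the
values is clear from the context. The symbol $\|\cdot\|$ denotes the norm of
$\cH^2$ and the corresponding operator norm, and $*$ denotes the adjoint. A
bounded deterministic matrix function is identified with its multiplication
operator, and $\one_I$ is multiplication by the indicator of a time interval $I$.
Sums over $h$ run from $1$ to $d_W$. Time arguments are usually omitted.

\section{Preliminaries}

\subsection{Open-loop stochastic LQ games}\label{sec:game}

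Let $N\ge2$. Player $i\in\mathcal I_N=\{1,\dots,N\}$ chooses an
$\R^{k_i}$-valued control in
\[
\cU_i:=\{u_i\in\cH^2:\ \|u_i\|\le L\},
\]
where $L>0$. Put $\cU^{(N)}=\prod_i\cU_i$ and $k=\sum_ik_i$, and let
$E_i\in\R^{k\times k_i}$ be the inclusion of the $i$-th block. The
$\R^n$-valued state solves
\begin{equation}\label{eq:state}
dX^u=(AX^u+Bu+b)\,ds+\sum_h(C^hX^u+D^hu+\sigma^h)\,dW^h,\qquad X_t^u=x,
\end{equation}
and, with $X=X^u$, player $i$ minimizes
\begin{equation}\label{eq:cost}
\begin{aligned}
J_i(u)=\frac12\E\bigg[&\int_t^T\big(X^\top Q_iX+u^\top R_iu+2X^\top S_iu
+2q_i^\top X+2\rho_i^\top u\big)ds\\
&+X_T^\top G_iX_T+2g_i^\top X_T\bigg].
\end{aligned}
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass}
All coefficients are deterministic and measurable. The functions
$A,B,C^h,D^h$, $Q_i,R_i,S_i$ are bounded, the functions $b,\sigma^h,q_i,\rho_i$
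are square integrable, and $Q_i,R_i,G_i$ are symmetric.
\end{assumption}

Set $B_i=BE_i$ and $D_i^h=D^hE_i$. The variational process of player $i$ in the
direction $v$ solves
\[
dY^{i,v}=(AY^{i,v}+B_iv)\,ds+\sum_h(C^hY^{i,v}+D_i^hv)\,dW^h,\qquad Y_t^{i,v}=0.
\]
By linearity, $X^u=X^0+\sum_iY^{i,u_i}$. Let $\mathcal V_i$ be the smallest
subspace of $\R^n$ that, for almost every $s$ and every $h$, is invariant under
$A_s$ and $C_s^h$ and contains the ranges of $B_i(s)$ and $D_i^h(s)$. Then
$Y^{i,v}$ takes values in $\mathcal V_i$. Define
\[
r:=\max_{i\in\mathcal I_N}\dim\mathcal V_i\le n.
\]

\subsection{$\alpha$-potential functions and auxiliary states}

For $\Xi:\cU^{(N)}\to\R$, set
\[
\alpha(\Xi):=\sup_{i\in\mathcal I_N,\ u\in\cU^{(N)},\ u_i'\in\cU_i}
\big|J_i(u_i',u_{-i})-J_i(u)-\Xi(u_i',u_{-i})+\Xi(u)\big|.
\]
This is the least $\alpha$ for which $\Xi$ is an $\alpha$-potential function. At
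a minimizer of $\Xi$, no player can gain more than $\alpha(\Xi)$ by deviating.
In other words, a minimizer is an open-loop $\alpha(\Xi)$-Nash equilibrium.
Upper bounds for $\alpha(\Xi)$ remain valid when the sets $\cU_i$ are replaced by
subsets, for example by imposing action constraints.

\begin{mydef}
(i) A \emph{Markov functional} is a map
\[
\Xi(u)=\E\bigg[\int_t^TF(s,X_s^u,u_s)\,ds+G(X_T^u)\bigg],
\]
where $F,G$ are Borel functions and both terms are absolutely integrable for all
$u\in\cU^{(N)}$.

(ii) An \emph{LQ functional with $m$ auxiliary states} is a cost of the form
\eqref{eq:cost} for an enlarged state $(X^u,\zeta^u)\in\R^{n+m}$. Here $X^u$
solves \eqref{eq:state}, and $\zeta^u$ solves an equation of the same type whose
drift and diffusion are affine in $(X^u,\zeta^u,u)$. All coefficients are as in
Assumption~\ref{ass}.
\end{mydef}

The potential of \cite{GLZ,HS} is
\begin{equation}\label{eq:Phi}
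\Phi(u):=\int_0^1\sum_{i=1}^N\frac{\delta J_i}{\delta u_i}(\theta u;u_i)\,d\theta,
\end{equation}
where $\frac{\delta J_i}{\delta u_i}(u;v)$ is the derivative of $J_i$ with
respect to $u_i$ in the direction $v$. In \cite[Proposition~4.1]{HS} it is
written as an LQ functional with the $nN$ auxiliary states
$Y^{1,u_1},\dots,Y^{N,u_N}$.

\section{Causal parts of operators generated by linear SDEs}

In this section $A,B,C^h,D^h,M$ are arbitrary bounded deterministic matrix
functions of compatible sizes.

\subsection{Systems of finite order}

For $s\in[t,T]$, $\zeta\in L^2(\mathcal F_s;\R^d)$ and $v\in\cH^2$, let
$Y^{s,\zeta,v}$ solve the stochastic differential equation (SDE)
\[
dY=(AY+Bv)\,d\tau+\sum_h(C^hY+D^hv)\,dW^h\quad\text{on }[s,T],\qquad Y_s=\zeta.
\]

\begin{mydef}
The operator $\cT v:=MY^{t,0,v}$ is called a \emph{system of order $d$}. The only
system of order $0$ is the zero operator. A \emph{two-sided operator} is an
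operator
\[
\cK=\cT+\cS^*+Z,
\]
where $\cT$ and $\cS$ are systems of any finite orders, each with its own
coefficients, and $Z$ is a bounded deterministic matrix function.
\end{mydef}

Linear combinations and block matrices of systems are again systems. Every
system is causal, that is, $\one_{[t,s]}\cT\one_{[s,T]}=0$. Let $\chi$ be a
constant in the standard estimate $\sup_s\E|Y_s^{t,0,v}|^2\le\chi\|v\|^2$. For a
partition of $[t,T]$ into intervals $I_p$ of length at most $\Delta$, applying
this estimate to each $\one_{I_p}v$ gives
\begin{equation}\label{eq:diag}
\Big\|\sum_p\one_{I_p}\cT\one_{I_p}\Big\|\le\|M\|_{L^\infty}\sqrt{\chi\Delta}.
\end{equation}

Let $\cH_s\subset\cH^2$ consist of the processes that vanish before time $s$. Let
$\cH_s^\circ\subset\cH_s$ consist of those that are progressively measurable for
the augmented filtration of $(W_\tau-W_s)_{\tau\ge s}$. The free output of $\cT$
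from time $s$ is
\[
\cO_s\zeta:=\one_{[s,T]}MY^{s,\zeta,0}\in\cH_s.
\]

\begin{mylem}\label{lem:tensor}
Let $s\in[t,T)$. The map $\xi\otimes w\mapsto\xi w$ identifies the Hilbert tensor
product $L^2(\mathcal F_s)\otimes\cH_s^\circ$ with $\cH_s$. For every two-sided
operator $\cK$, the operator $\cK_s:=\one_{[s,T]}\cK|_{\cH_s}$ has the form
$I\otimes\cK_s^\circ$, with $\|\cK_s^\circ\|\le\|\cK\|$. Moreover, for
$y\in\R^d$ and $\xi\in L^2(\mathcal F_s)$ we have $\cO_sy\in\cH_s^\circ$ and
$\cO_s(\xi y)=\xi\otimes\cO_sy$.
\end{mylem}

\begin{proof}
The map is isometric because $\mathcal F_s$ is independent of the later
increments of $W$. It is onto because simple processes are dense in $\cH_s$, and
for $\tau\ge s$ the $\sigma$-field $\mathcal F_\tau$ is generated by
$\mathcal F_s$ and the increments on $[s,\tau]$.

Let $y\in\R^d$ and $w\in\cH_s^\circ$. Since the coefficients are deterministic,
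$Y^{s,y,w}$ is adapted to the increments after $s$. By uniqueness,
$Y^{s,\xi y,\xi w}=\xi Y^{s,y,w}$. This proves the statements on $\cO_s$. It also
shows that the restrictions of $\cT$, $\cS$ and $Z$ to $\cH_s$ act on the second
factor only. So does $\one_{[s,T]}\cS^*|_{\cH_s}$, which is the adjoint of
$\cS:\cH_s\to\cH_s$. Finally, $\|\cK_s^\circ\|=\|\cK_s\|\le\|\cK\|$.
\end{proof}

\subsection{Estimate of the causal part}

For $d\ge1$ and $j=1,\dots,d$, put
\[
\theta_j:=\frac{(2j-1)\pi}{4d},\qquad\varepsilon_j:=\tan^2\theta_j,\qquad
c_j:=\frac1{2d^2\sin^2\theta_j}.
\]

\begin{mylem}\label{lem:riesz}
We have $\sum_jc_j=1$. For all $\mu_1,\dots,\mu_d\in[0,1]$ there are
$\eta_1,\dots,\eta_d\in[-1,1]$ such that
\[
2d\sum_{j=1}^d\frac{c_j\eta_j\sqrt{\varepsilon_j}}{1+\varepsilon_j\mu_l}=1,
\qquad l=1,\dots,d.
\]
\end{mylem}

\begin{proof}
The interpolation formula of M.~Riesz \cite[Chapter~X, \S3]{Zyg} states that
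every trigonometric polynomial $g$ of degree at most $d$ satisfies
\[
g'(0)=\frac1{4d}\sum_{j=1}^{2d}\frac{(-1)^{j-1}g(\varphi_j)}{\sin^2(\varphi_j/2)},
\qquad\varphi_j=\frac{(2j-1)\pi}{2d}.
\]
If $g$ is odd, the terms $j$ and $2d+1-j$ are equal, and hence
\begin{equation}\label{eq:riesz}
g'(0)=d\sum_{j=1}^d(-1)^{j-1}c_j\,g(2\theta_j).
\end{equation}
The choice $g(\varphi)=\sin d\varphi$ gives $\sum_jc_j=1$. Next, set
$f(\theta)=\prod_l(\cos^2\theta+\mu_l\sin^2\theta)\in[0,1]$ and
\[
g_l(2\theta):=\sin\theta\cos\theta\prod_{l'\ne l}(\cos^2\theta+\mu_{l'}\sin^2\theta).
\]
Then $g_l$ is an odd trigonometric polynomial of degree at most $d$, and
$g_l'(0)=\frac12$. For $0<\theta<\pi/2$ we have
$g_l(2\theta)=f(\theta)\tan\theta/(1+\mu_l\tan^2\theta)$. Thus \eqref{eq:riesz}
gives the claim with $\eta_j=(-1)^{j-1}f(\theta_j)$.
\end{proof}

\begin{mythm}\label{thm:causal}
Let $\cK=\cT+\cS^*+Z$ be a two-sided operator, where $\cT$ has order $d$. Then
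\[
\|Z\|\le\|\cK\|,\qquad\|\cT\|\le2d\,\|\cK\|.
\]
\end{mythm}

\begin{proof}
For every partition, $\sum_p\one_{I_p}\cK\one_{I_p}$ has norm at most $\|\cK\|$.
By \eqref{eq:diag}, applied to $\cT$ and to $\cS$, this operator converges to $Z$
as the mesh tends to zero. This proves the first inequality. For the second we
may assume $d\ge1$. Fix $\gamma>\|\cK\|$.

\smallskip
\emph{Step 1: a storage function.} For $s<T$ and $y\in\R^d$, define
$U_s(y):=\|\cO_sy\|^2$ and
\[
V_s(y):=\sup_{w\in\cH_s^\circ}\big\{\|\cO_sy+\cK_s^\circ w\|^2-\gamma^2\|w\|^2\big\}
=\big\langle\cO_sy,\big(I-\gamma^{-2}\cK_s^\circ(\cK_s^\circ)^*\big)^{-1}\cO_sy\big\rangle.
\]
The equality follows by completing the square. Put $U_T=V_T=0$. Then $U_s$ and
$V_s$ are deterministic quadratic forms on $\R^d$, and $0\le U_s\le V_s$.
Completing the square on $\cH_s$ and using Lemma~\ref{lem:tensor}, we get
\begin{equation}\label{eq:EV}
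\E V_s(\zeta)=\sup_{w\in\cH_s}\big\{\|\cO_s\zeta+\cK_sw\|^2-\gamma^2\|w\|^2\big\},
\qquad\zeta\in L^2(\mathcal F_s;\R^d).
\end{equation}

Let $s<s'\le T$, let $v$ be supported in $[s,s']$, and put
$\zeta'=Y_{s'}^{s,\zeta,v}$. Since $\cS$ is causal, $\cS^*v$ vanishes after $s'$,
and so does $Zv$. Therefore, for every $w\in\cH_{s'}$,
\[
\one_{[s',T]}\big(\cO_s\zeta+\cK_s(v+w)\big)=\cO_{s'}\zeta'+\cK_{s'}w.
\]
Insert $v+w$ in \eqref{eq:EV}, discard the output on $[s,s']$, and take the
supremum over $w$. This yields
\begin{equation}\label{eq:dissV}
\E V_{s'}\big(Y_{s'}^{s,\zeta,v}\big)\le\E V_s(\zeta)+\gamma^2\|v\|^2.
\end{equation}
Since $\E U_s(\zeta)=\|\cO_s\zeta\|^2$, we also have
\begin{equation}\label{eq:dissU}
\E U_{s'}\big(Y_{s'}^{s,\zeta,0}\big)=\E U_s(\zeta)-\|\one_{[s,s']}\cO_s\zeta\|^2.
\end{equation}

\emph{Step 2: a family of estimates.} For $\varepsilon>0$, set
\[
V_s^\varepsilon(y):=\min_{z\in\R^d}\{V_s(y-z)+\varepsilon U_s(z)\}\ge0.
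\]
As $0\le U_s\le V_s$, there is a basis of $\R^d$, depending on $s$, in which
\[
V_s(y)=\sum_{l\le d'}y_l^2,\qquad U_s(y)=\sum_{l\le d'}\mu_ly_l^2,
\]
with $d'\le d$ and $\mu_l\in[0,1]$. Put $\mu_l=0$ for $l>d'$. The minimum is
attained at $z=\Pi_s^\varepsilon y$, where $\Pi_s^\varepsilon$ multiplies the
$l$-th coordinate by $(1+\varepsilon\mu_l)^{-1}$.

Fix $v\in\cH^2$ and a finite partition $t=s_0<s_1<\cdots$ of $[t,T]$. Write
$I_p=[s_p,s_{p+1})$, $v_p=\one_{I_p}v$, $y_p=Y_{s_p}^{t,0,v}$ and
$z_p=\Pi_{s_p}^\varepsilon y_p$. By linearity,
\[
y_{p+1}=Y_{s_{p+1}}^{s_p,\,y_p-z_p,\,v_p}+Y_{s_{p+1}}^{s_p,\,z_p,\,0}.
\]
We use this splitting in the definition of $V_{s_{p+1}}^\varepsilon$ and apply
\eqref{eq:dissV} and \eqref{eq:dissU}. The result is
\[
\E V_{s_{p+1}}^\varepsilon(y_{p+1})\le\E V_{s_p}^\varepsilon(y_p)
+\gamma^2\|v_p\|^2-\varepsilon\|\one_{I_p}\cO_{s_p}z_p\|^2.
\]
Since $y_0=0$, summation over $p$ gives
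\begin{equation}\label{eq:family}
\varepsilon\sum_p\|\one_{I_p}\cO_{s_p}\Pi_{s_p}^\varepsilon y_p\|^2
\le\gamma^2\|v\|^2\qquad\text{for all }\varepsilon>0.
\end{equation}

\emph{Step 3: removal of the parameter.} By Lemma~\ref{lem:riesz} there are
deterministic numbers $\eta_{j,p}\in[-1,1]$ such that
\[
2d\sum_jc_j\eta_{j,p}\sqrt{\varepsilon_j}\,\Pi_{s_p}^{\varepsilon_j}=I.
\]
The numbers $c_j$ and $\varepsilon_j$ do not depend on $p$. The triangle
inequality and \eqref{eq:family} therefore give
\[
\Big\|\sum_p\one_{I_p}\cO_{s_p}y_p\Big\|
\le2d\sum_jc_j\Big(\varepsilon_j\sum_p
\|\one_{I_p}\cO_{s_p}\Pi_{s_p}^{\varepsilon_j}y_p\|^2\Big)^{1/2}
\le2d\gamma\|v\|.
\]
Finally,
\[
\cT v=\sum_p\one_{I_p}\cO_{s_p}y_p+\sum_p\one_{I_p}\cT\one_{I_p}v,
\]
and by \eqref{eq:diag} the last sum tends to zero with the mesh. Hence
$\|\cT\|\le2d\gamma$, and we let $\gamma\downarrow\|\cK\|$.
\end{proof}

\begin{Remark}
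Steps 2 and 3 follow the scheme of \cite{CT}, with Riesz's formula in place of
the polynomial estimate used there. For deterministic dynamics, the minimal
energy needed to reach a state is a natural storage function. With
multiplicative noise the state reached is a random vector, and Step~1 builds the
storage function from $\cK$ itself.
\end{Remark}

\subsection{Sums of norms}

The next lemma rests on a convexity argument of the type used by Megretski and
Treil \cite{MT}. Their time shifts are replaced here by isometries of
$L^2(\mathcal F_s)$.

\begin{mylem}\label{lem:weights}
Let $\cK_1,\dots,\cK_{N-1}$ be two-sided operators with a common domain, and
suppose that $\sum_j\|\cK_jv\|\le\kappa\|v\|$ for all $v$. For every $\delta>0$
there are $\omega_j>0$ such that
\[
\sum_j\omega_j\le\kappa+N\sqrt\delta,\qquad
\sum_j\frac{\|\cK_jv\|^2}{\omega_j}\le\kappa\|v\|^2\quad\text{for all }v.
\]
\end{mylem}

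\begin{proof}
Let $\mathcal C\subset\R_+^{N-1}$ be the closed convex hull of the vectors
$(\|\cK_jv\|^2)_j$ with $\|v\|\le1$. It is compact. We claim that
\begin{equation}\label{eq:hull}
\sum_j\sqrt{z_j}\le\kappa\qquad\text{for all }z\in\mathcal C.
\end{equation}
Take finitely many $v^l$ in the unit ball, and weights $\beta_l\ge0$ with sum
$1$. For $s\in(t,T)$ the space $L^2(\mathcal F_s)$ is infinite dimensional, so it
admits linear isometries $\iota_l$ into itself with mutually orthogonal ranges.
Put
\[
v:=\sum_l\sqrt{\beta_l}\,(\iota_l\otimes I)\one_{[s,T]}v^l\in\cH_s.
\]
Then $\|v\|\le1$. By Lemma~\ref{lem:tensor} and orthogonality,
\[
\|\cK_jv\|^2\ge\|\one_{[s,T]}\cK_jv\|^2
=\sum_l\beta_l\|\one_{[s,T]}\cK_j\one_{[s,T]}v^l\|^2.
\]
Take square roots, sum over $j$ and let $s\downarrow t$. We obtain
$\sum_j(\sum_l\beta_l\|\cK_jv^l\|^2)^{1/2}\le\kappa$, and \eqref{eq:hull} follows
by continuity.

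Let $z^*$ maximize $\sum_j\sqrt{z_j+\delta}$ over $\mathcal C$, and put
$\omega_j=(z_j^*+\delta)^{1/2}$. The first assertion follows from
\eqref{eq:hull}. For $z\in\mathcal C$, the first-order condition at $z^*$ gives
\[
\sum_j\frac{z_j}{\omega_j}\le\sum_j\frac{z_j^*}{\omega_j}
\le\sum_j\sqrt{z_j^*}\le\kappa,
\]
which is the second assertion.
\end{proof}

\section{An $\alpha$-potential function on the original state}

We return to the game \eqref{eq:state}--\eqref{eq:cost}. For each $i$, let
$(P_i,p_i)$ solve the linear equations
\[
\begin{aligned}
&\dot P_i+A^\top P_i+P_iA+\sum_h(C^h)^\top P_iC^h+Q_i=0,&&P_i(T)=G_i,\\
&\dot p_i+A^\top p_i+P_ib+\sum_h(C^h)^\top P_i\sigma^h+q_i=0,&&p_i(T)=g_i,
\end{aligned}
\]
and set
\begin{gather*}
M_i:=B^\top P_i+\sum_h(D^h)^\top P_iC^h+S_i^\top,\qquad
H_i:=R_i+\sum_h(D^h)^\top P_iD^h,\\
\ell_i:=B^\top p_i+\sum_h(D^h)^\top P_i\sigma^h+\rho_i.
\end{gather*}
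Their blocks are $M_i^j=E_j^\top M_i$, $\ell_i^j=E_j^\top\ell_i$ and
$H_i^{jl}=E_j^\top H_iE_l$. These are the coefficients of the closed-loop
derivative formulas in \cite[Section~3.2]{HS}, taken at the zero policy. We use
them through the following standard identity.

\begin{mylem}\label{lem:ito}
For every $u\in\cH^2$,
\[
J_i(u)=J_i(0)+\ip u{M_iX^u+\ell_i}+\tfrac12\ip u{H_iu}.
\]
\end{mylem}

\begin{proof}
Apply It\^o's formula to $\frac12X^\top P_iX+p_i^\top X$ with $X=X^u$, and add
the running cost. The stochastic integral has mean zero because
$\E\sup_s|X_s|^2<\infty$. The equations for $P_i$ and $p_i$ cancel all terms that
contain $X$ but not $u$. The terms that contain $u$ are
$u^\top(M_iX+\ell_i)+\frac12u^\top H_iu$. The remaining terms do not depend on
$u$, so they add up to $J_i(0)$.
\end{proof}

Let $\widehat M$ and $\widehat\ell$ have $i$-th blocks $M_i^i$ and $\ell_i^i$. Let
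$\widehat H$ be the symmetric matrix with blocks
$\widehat H^{ij}=\frac12(H_i^{ij}+H_j^{ij})$. Define
\begin{equation}\label{eq:Psi}
\Psi(u):=\E\int_t^T\Big[u_s^\top\big(\widehat M_sX_s^u+\widehat\ell_s\big)
+\frac12u_s^\top\widehat H_su_s\Big]ds.
\end{equation}
This is an LQ functional without auxiliary states, and hence a Markov
functional. Informally, \eqref{eq:Phi} switches the controls on at all times at
once, whereas \eqref{eq:Psi} switches them on in chronological order. The
controls already in place then matter only through the current state.

For $i\ne j$, define
\[
\cT_{ji}v:=(M_j^j-M_i^j)Y^{i,v},\qquad Z_{ji}:=H_j^{ji}-H_i^{ji},\qquad
\cK_{ji}:=\cT_{ji}-\cT_{ij}^*+Z_{ji}.
\]
Then $Z_{ij}^\top=-Z_{ji}$ and $\cK_{ij}^*=-\cK_{ji}$. Put
\[
\kappa:=\max_{i\in\mathcal I_N}\sup_{\|v\|\le1}\sum_{j\ne i}\|\cK_{ji}v\|.
\]

\begin{mypro}[Exact errors]\label{pro:exact}
We have
\begin{align}
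\Phi(u)&=\Psi(u)-\frac12\sum_i\sum_{j\ne i}\ip{u_j}{\cT_{ji}u_i},\label{eq:PhiPsi}\\
\alpha(\Phi)&=L^2\kappa,\label{eq:aPhi}\\
\alpha(\Psi)&=2L^2\max_i\sup_{\|v\|\le1}\sum_{j\ne i}
\big\|(\cT_{ji}+\tfrac12Z_{ji})v\big\|.\label{eq:aPsi}
\end{align}
The form $\ip w{\cK_{ji}v}$ is the mixed second derivative of $J_j-J_i$ in the
directions $v$ of player $i$ and $w$ of player $j$. Moreover, every function
$\Xi$ on $\cU^{(N)}$ satisfies
\begin{equation}\label{eq:cycle}
\alpha(\Xi)\ge L^2\|\cK_{ji}\|,\qquad i\ne j.
\end{equation}
\end{mypro}

\begin{proof}
Write $\simeq_i$ for equality up to a function of $u_{-i}$. Subtract the formula
of Lemma~\ref{lem:ito} from \eqref{eq:Psi}. The $i$-th blocks of
$\widehat M-M_i$ and $\widehat\ell-\ell_i$ vanish, as does the $(i,i)$ block of
$\widehat H-H_i$. The $(j,i)$ block of $\widehat H-H_i$ is $\frac12Z_{ji}$. Since
$X^u=X^0+\sum_lY^{l,u_l}$, we obtain
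\begin{equation}\label{eq:errPsi}
\Psi(u)-J_i(u)\simeq_i\sum_{j\ne i}\ip{u_j}{(\cT_{ji}+\tfrac12Z_{ji})u_i}.
\end{equation}
Consequently,
\[
\frac{\delta J_i}{\delta u_i}(\theta u;u_i)
=\frac{\delta\Psi}{\delta u_i}(\theta u;u_i)
-\theta\sum_{j\ne i}\ip{u_j}{(\cT_{ji}+\tfrac12Z_{ji})u_i}.
\]
Sum over $i$ and integrate over $\theta\in[0,1]$. The terms with $Z_{ji}$ cancel
in pairs, and $\Psi(0)=0$. This gives \eqref{eq:PhiPsi}. Combining
\eqref{eq:PhiPsi} with \eqref{eq:errPsi}, we get
\begin{equation}\label{eq:errPhi}
\Phi(u)-J_i(u)\simeq_i\frac12\sum_{j\ne i}\ip{u_j}{\cK_{ji}u_i}.
\end{equation}
The difference $u_i'-u_i$ ranges over the ball of radius $2L$, and the $u_j$
range independently over balls of radius $L$. Thus \eqref{eq:errPhi} and
\eqref{eq:errPsi} imply \eqref{eq:aPhi} and \eqref{eq:aPsi}. Subtracting
\eqref{eq:errPhi} for player $j$ from the same formula for player $i$ identifies
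the mixed derivative.

For \eqref{eq:cycle} we use a cycle of four deviations, as in \cite{MS}. Keep the
other controls at $0$, and move $(u_i,u_j)$ along
\[
(v,w)\to(-v,w)\to(-v,-w)\to(v,-w)\to(v,w),\qquad\|v\|=\|w\|=L.
\]
By \eqref{eq:errPhi}, the cost changes of the deviating players add up to
$4\ip w{\cK_{ji}v}$. The changes of $\Xi$ add up to zero. Hence
$|\ip w{\cK_{ji}v}|\le\alpha(\Xi)$.
\end{proof}

\subsection{Estimate of $\alpha$ without augmentation}

\begin{mythm}\label{thm:main}
For the game of Section~\ref{sec:game}, the functional \eqref{eq:Psi} satisfies
\[
\alpha(\Psi)\le(4r+1)\,\alpha(\Phi)\le(4n+1)\,\alpha(\Phi).
\]
\end{mythm}

\begin{proof}
Fix $i$ and $\delta>0$. Let $(\omega_j)_{j\ne i}$ be the weights given by
Lemma~\ref{lem:weights} for the operators $(\cK_{ji})_{j\ne i}$. Form the columns
\[
\cK=(\omega_j^{-1/2}\cK_{ji})_{j\ne i},\qquad
\cT=(\omega_j^{-1/2}\cT_{ji})_{j\ne i},\qquad
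Z=(\omega_j^{-1/2}Z_{ji})_{j\ne i}.
\]
Then $\|\cK\|\le\sqrt\kappa$. Also $\cK=\cT+\cS^*+Z$, where
$\cS(w_j)_{j\ne i}=-\sum_{j\ne i}\omega_j^{-1/2}\cT_{ij}w_j$ is a system.

All components of $\cT v$ are read from the single process $Y^{i,v}$, which takes
values in $\mathcal V_i$. Hence $\cT$ is a system of order
$\dim\mathcal V_i\le r$. The order of $\cS$ may grow with $N$, but it does not
enter Theorem~\ref{thm:causal}. That theorem gives $\|\cT\|\le2r\sqrt\kappa$ and
$\|Z\|\le\sqrt\kappa$. By the Cauchy--Schwarz inequality,
\[
\sum_{j\ne i}\|\cT_{ji}v\|\le\Big(\sum_{j\ne i}\omega_j\Big)^{1/2}\|\cT v\|
\le2r\big(\kappa+N\sqrt\delta\big)^{1/2}\sqrt\kappa\,\|v\|,
\]
and the same argument applies to $Z$. Letting $\delta\downarrow0$, we obtain
\begin{equation}\label{eq:TZ}
\sum_{j\ne i}\|\cT_{ji}v\|\le2r\kappa\|v\|,\qquad
\sum_{j\ne i}\|Z_{ji}v\|\le\kappa\|v\|.
\end{equation}
By \eqref{eq:aPsi} and \eqref{eq:aPhi},
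$\alpha(\Psi)\le2L^2(2r+\frac12)\kappa=(4r+1)\alpha(\Phi)$.
\end{proof}

The theorem compares exact errors, so every estimate for $\Phi$ transfers to
$\Psi$. For instance, the explicit constants $\Lambda_{ij}$ of
\cite[Proposition~4.2]{HS} bound the mixed derivative of $J_i-J_j$. Thus
$\|\cK_{ji}\|\le\Lambda_{ij}$, and
$\alpha(\Psi)\le(4r+1)L^2\max_i\sum_{j\ne i}\Lambda_{ij}$.

\begin{mycor}
The game of Section~\ref{sec:game} is an exact potential game if and only if
$\cT_{ji}=0$ and $Z_{ji}=0$ for all $i\ne j$. In that case $\Phi=\Psi$, and this
Markov functional is an exact potential.
\end{mycor}

\begin{proof}
If an exact potential exists, then $\kappa=0$ by \eqref{eq:cycle}, and
\eqref{eq:TZ} gives $\cT_{ji}=0$ and $Z_{ji}=0$. The remaining statements follow
from \eqref{eq:aPsi} and \eqref{eq:PhiPsi}.
\end{proof}

\begin{example}
Let each player have a scalar state, let $\bar X=\frac1N\sum_jX^j$, and consider
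\[
dX^i=(aX^i+\bar a\bar X+u_i)\,ds+\sigma\,dW^i+(cX^i+\bar c\bar X+e\,u_i)\,dW^{N+1}
\]
with constant coefficients and arbitrary costs \eqref{eq:cost}. The states are
coupled, so \cite[Theorem~2.1]{GWZ} does not apply. Here $\mathcal V_i$ lies in
the span of the $i$-th coordinate vector and $(1,\dots,1)^\top$. Thus $r\le2$,
and $\alpha(\Psi)\le9\alpha(\Phi)$ for every $N$. The control problem for $\Psi$
has dimension $N$, while the one in \cite{HS} has dimension $N(N+1)$.
\end{example}

When $r$ is large, the classical dyadic decomposition of a triangle \cite{KP}
gives a complementary bound, which depends on the coefficients. Choose $\chi$
such that $\sup_s\E|Y_s^{i,v}|^2\le\chi\|v\|^2$ for all $i$ and $v$, and put
\[
\beta:=2L^2\sqrt{T\chi}\,\max_i\sum_{j\ne i}\|M_j^j-M_i^j\|_{L^\infty}.
\]

\begin{mypro}
For every integer $\nu\ge0$, we have
$\alpha(\Psi)\le(2\nu+1)\alpha(\Phi)+2^{-\nu/2}\beta$.
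\end{mypro}

\begin{proof}
Let $\mathcal D_l$ be the partition of $[t,T]$ into $2^l$ equal intervals, and
let $I^-$ and $I^+$ be the left and right halves of an interval $I$. By
causality,
\[
\cT_{ji}=\sum_{l=0}^{\nu-1}\sum_{I\in\mathcal D_l}\one_{I^+}\cK_{ji}\one_{I^-}
+\sum_{I\in\mathcal D_\nu}\one_I\cT_{ji}\one_I.
\]
For fixed $l$, the inner sum is the average of
$(\sum_I\epsilon_I\one_{I^+})\cK_{ji}(\sum_I\epsilon_I\one_{I^-})$ over all signs
$\epsilon_I=\pm1$. It therefore contributes at most $\kappa\|v\|$ to
$\sum_{j\ne i}\|\cT_{ji}v\|$. Bound the last sum by \eqref{eq:diag}, bound the
terms $Z_{ji}$ by \eqref{eq:TZ}, and insert the result in \eqref{eq:aPsi}.
\end{proof}

For example, if $\alpha(\Phi)=O(1/N)$ and $\beta$ grows at most polynomially in
$N$, then $\alpha(\Psi)=O(N^{-1}\log N)$ for any value of $r$.

\subsection{Reduction to an $n$-dimensional control problem}

For a symmetric $n\times n$ matrix function $P$ and an $\R^n$-valued function
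$p$, set
\begin{gather*}
H:=\widehat H+\sum_h(D^h)^\top PD^h,\qquad
\Theta:=B^\top P+\sum_h(D^h)^\top PC^h+\widehat M,\\
\vartheta:=B^\top p+\sum_h(D^h)^\top P\sigma^h+\widehat\ell.
\end{gather*}
The Riccati system of $\Psi$ is
\begin{align}
&\dot P+A^\top P+PA+\sum_h(C^h)^\top PC^h-\Theta^\top H^{-1}\Theta=0,&&P(T)=0,
\label{eq:Ric}\\
&\dot p+A^\top p+Pb+\sum_h(C^h)^\top P\sigma^h-\Theta^\top H^{-1}\vartheta=0,&&p(T)=0.
\label{eq:ric}
\end{align}
A solution of \eqref{eq:Ric} is called \emph{strongly regular} if
$H\ge\delta I$ almost everywhere for some $\delta>0$. The linear equation
\eqref{eq:ric} then has a unique solution.

\begin{mythm}[State feedback]\label{thm:feedback}
Suppose that \eqref{eq:Ric} has a strongly regular solution on $[t,T]$. Let
$\widehat u$ be the control generated in \eqref{eq:state} by the feedback
\[
\widehat u_s=-H_s^{-1}\big(\Theta_sX_s^{\widehat u}+\vartheta_s\big).
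\]
If $\widehat u\in\cU^{(N)}$, then $\widehat u$ minimizes $\Psi$ and is an
open-loop $(4r+1)\alpha(\Phi)$-Nash equilibrium.
\end{mythm}

\begin{proof}
The gain $H^{-1}\Theta$ is bounded and $H^{-1}\vartheta$ is square integrable, so
$\widehat u\in\cH^2$ is well defined. It\^o's formula for
$\frac12X^\top PX+p^\top X$, together with \eqref{eq:Ric}--\eqref{eq:ric}, gives
\[
\Psi(u)=c+\tfrac12\big\|H^{1/2}\big(u+H^{-1}(\Theta X^u+\vartheta)\big)\big\|^2,
\]
where $c$ does not depend on $u$. Thus $\widehat u$ minimizes $\Psi$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\begin{Remark}
The feedback law belongs to the affine policy class of \cite[Section~3]{HS}, and
it does not depend on the initial time or state. The equilibrium property
concerns open-loop deviations only.
\end{Remark}

\begin{Remark}
Let $\bar\kappa=\max_i\sum_{j\ne i}\|\cK_{ji}\|$. Theorem~\ref{thm:causal} gives
$\|\cT_{ji}\|\le2r\|\cK_{ji}\|$, and $\|\cK_{ji}\|=\|\cK_{ij}\|$. Hence
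\eqref{eq:PhiPsi} implies $|\Psi(u)-\Phi(u)|\le r\bar\kappa\|u\|^2$ on $\cH^2$.
If the quadratic part of $\Phi$ is at least $\delta\|u\|^2$ with
$\delta>r\bar\kappa$, then $\Psi$ is uniformly convex. For $d_W=1$, Sun, Li and
Yong \cite{SLY} prove that uniform convexity of an LQ cost is equivalent to the
existence of a strongly regular solution of its Riccati equation.
\end{Remark}

\section{Application: A price impact game}

We now show that the order of the factor in Theorem~\ref{thm:main} is optimal.
The example is of the type used to model transient price impact
\cite{Strehle}. Two traders move the same price, and the impact decays on $n$
time scales.

\subsection{The model}

Let $N=2$, $k_1=k_2=1$ and $[t,T]=[0,1]$. Fix $\lambda\ge4$, put $a_l=\lambda^l$,
and consider
\begin{equation}\label{eq:impact}
\begin{aligned}
&dX^l=a_l(-X^l+u_1+u_2)\,ds,\qquad X_0^l=0,\qquad l=1,\dots,n,\\
&J_i(u)=\E\int_0^1\Big(u_i\sum_{l=1}^nX^l+u_i^2\Big)ds,\qquad i=1,2.
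\end{aligned}
\end{equation}
The $a_l$ are distinct and nonzero, so $r=n$. Define
\[
(\Gamma_lv)_s:=\int_0^sa_le^{-a_l(s-\tau)}v_\tau\,d\tau,\qquad
\Gamma:=\sum_{l=1}^n\Gamma_l,\qquad u_\pm:=u_1\pm u_2.
\]
Then $J_i(u)=\ip{u_i}{\Gamma u_+}+\|u_i\|^2$. In this game $P_i=0$ and $p_i=0$.
Hence $\cT_{12}=\cT_{21}=\Gamma$, $Z_{21}=0$ and $\cK_{21}=\Gamma-\Gamma^*$. By
\eqref{eq:Psi} and \eqref{eq:PhiPsi},
\begin{equation}\label{eq:impactPhi}
\Psi(u)=\ip{u_+}{\Gamma u_+}+\|u\|^2,\qquad
\Phi(u)=\tfrac34\ip{u_+}{\Gamma u_+}+\tfrac14\ip{u_-}{\Gamma u_-}+\|u\|^2.
\end{equation}
Since $N=2$, \eqref{eq:aPhi} and \eqref{eq:cycle} show that $\Phi$ has the
smallest error among all functions on $\cU^{(2)}$. For the constant process $1$,
\begin{equation}\label{eq:gain}
\ip1{\Gamma1}=\sum_{l=1}^n\Big(1-\frac{1-e^{-a_l}}{a_l}\Big)
\ge n_\lambda:=n-\frac1{\lambda-1}.
\end{equation}

\subsection{Lower bounds and the number of auxiliary states}

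Let $\alpha_m$ be the infimum of $\alpha(\Xi)$ over all LQ functionals $\Xi$ with
$m$ auxiliary states. These states may have time-dependent coefficients and
multiplicative noise.

\begin{mythm}\label{thm:lower}
For the game \eqref{eq:impact} with $\lambda\ge4$, the following statements hold.
\begin{enumerate}
\item[\rm(i)] Every Markov functional $\Xi$ satisfies
$\alpha(\Xi)\ge\frac12n_\lambda L^2$.
\item[\rm(ii)] $\dfrac{L^2}{15}\le\alpha(\Phi)\le
\Big(1+\dfrac{4\sqrt\lambda}{\lambda-1}\Big)L^2$.
\item[\rm(iii)] For $0\le m<n$,
\[
\frac{nL^2}{15(m+1)}\le\alpha_m\le\frac{6nL^2}{m+1}.
\]
\end{enumerate}
In particular, given $n$ and $\varepsilon>0$, if $\lambda$ is large enough then
$\alpha(\Xi)\ge(n/2-\varepsilon)\alpha(\Phi)$ for every Markov functional $\Xi$.
\end{mythm}

\begin{proof}
Consider the two deviations $(w,-w)\to(v,-w)\to(v,-v)$. Adding the cost changes
of the deviating players, we find that every function $\Xi$ satisfies
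\begin{equation}\label{eq:twosteps}
\big|\Xi(v,-v)-\Xi(w,-w)-\ip{v+w}{\Gamma(v-w)}-2\|v\|^2+2\|w\|^2\big|
\le2\alpha(\Xi)
\end{equation}
whenever $\|v\|,\|w\|\le L$. Under a control of the form $(v,-v)$, the state is
identically zero.

\smallskip
\emph{Proof of} (i). Let $\Xi$ be a Markov functional with running cost $F$, and
put $w_s^p=L\operatorname{sign}\sin(2\pi ps)$ for $p\in\mathbb N$. The functions
$s\mapsto F(s,0,(\pm L,\mp L))$ are integrable. The indicators of
$\{s:w_s^p=\pm L\}$ converge weak-$*$ to $\frac12$ in $L^\infty(0,1)$. Hence
\[
\Xi(w^p,-w^p)\longrightarrow\tfrac12\Xi(L,-L)+\tfrac12\Xi(-L,L).
\]
Moreover, $w^p\to0$ weakly in $L^2(0,1)$, and $\Gamma$ is compact on this space.
For each of the constant controls $v=\pm L$ we therefore have
\[
\ip{v+w^p}{\Gamma(v-w^p)}\longrightarrow L^2\ip1{\Gamma1}.
\]
Take $w=w^p$ in \eqref{eq:twosteps}, average over $v=\pm L$, and let
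$p\to\infty$. This gives $L^2\ip1{\Gamma1}\le2\alpha(\Xi)$, and \eqref{eq:gain}
proves (i).

\smallskip
\emph{Proof of} (ii). Extend all processes by zero outside $[0,1]$. Pathwise,
$\Gamma_l$ is the restriction to $[0,1]$ of a convolution with Fourier multiplier
$a_l/(a_l+\mathrm i\xi)$. Applying Plancherel's theorem pathwise to
$\ip w{\Gamma v}-\ip{\Gamma w}v$ gives
\[
\|\Gamma-\Gamma^*\|\le\sup_{\xi>0}\sum_{l=1}^n\frac{2a_l\xi}{a_l^2+\xi^2}
=\sup_{y\in\R}\sum_{l=1}^n\frac1{\cosh(y-l\log\lambda)}.
\]
The term whose center $l\log\lambda$ is nearest to $y$ is at most $1$. The $p$-th
term on either side of it is at most $2\lambda^{-(p-1/2)}$. The sum is thus at
most $1+4\sqrt\lambda/(\lambda-1)$, and \eqref{eq:aPhi} gives the upper bound.
For the lower bound, note that $n_\lambda\ge2n/3$. By (i) and
Theorem~\ref{thm:main}, $nL^2/3\le\alpha(\Psi)\le5n\,\alpha(\Phi)$.

\smallskip
\emph{Lower bound in} (iii). Let $\Xi$ be an LQ functional with $m$ auxiliary
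states, and write $\alpha=\alpha(\Xi)$. Under the control $(v,-v)$ we have $X=0$,
so $v\mapsto\Xi(v,-v)$ is the cost of an LQ problem with an $m$-dimensional
state. By Lemma~\ref{lem:ito} for that problem, its quadratic part is
$\ip v{\cS v}+\frac12\ip v{Z'v}$. Here $\cS$ is a system of order $m$, and $Z'$
is a bounded deterministic scalar function.

Take $w=0$ in \eqref{eq:twosteps} and average over $\pm v$, which removes the
linear part. With $Z=Z'-4$, we get
\begin{equation}\label{eq:approx}
\big|\ip v{(\cS-\Gamma)v}+\tfrac12\ip v{Zv}\big|\le2\alpha,\qquad\|v\|\le L.
\end{equation}
Hence the self-adjoint two-sided operator
$\mathcal E=(\cS-\Gamma)+(\cS-\Gamma)^*+Z$ has norm at most $4\alpha/L^2$.
Theorem~\ref{thm:causal} gives $\|Z\|\le4\alpha/L^2$. By \eqref{eq:cycle}, the
operator
\[
\mathcal E+\cK_{21}=\cS+(\cS-2\Gamma)^*+Z
\]
has norm at most $5\alpha/L^2$. Its causal part $\cS$ has order $m$, so
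Theorem~\ref{thm:causal} also gives $\|\cS\|\le10m\alpha/L^2$. We now take the
constant control $v=L$ in \eqref{eq:approx} and use \eqref{eq:gain}:
\[
\tfrac23nL^2\le n_\lambda L^2\le2\alpha+L^2\|\cS\|+\tfrac12L^2\|Z\|
\le(10m+4)\alpha.
\]
This proves the lower bound.

\smallskip
\emph{Upper bound in} (iii). Let $\nu=\lfloor n/(m+1)\rfloor+1$ and
\[
\Gamma':=\nu\sum_{l\le n,\ \nu\mid l}\Gamma_l.
\]
Since $\nu(m+1)>n$, this sum has at most $m$ terms. On any block of consecutive
integers, the sum of $1-\nu\one_{\{\nu\mid l\}}$ has absolute value at most
$\nu-1$. The real parts $a_l^2/(a_l^2+\xi^2)$ of the multipliers lie in $[0,1]$
and are nondecreasing in $l$. Summation by parts and Plancherel's theorem give
\[
|\ip v{(\Gamma-\Gamma')v}|\le(\nu-1)\|v\|^2\le\frac n{m+1}\|v\|^2.
\]
The functional
\[
\Xi(u):=\tfrac34\ip{u_+}{\Gamma u_+}+\tfrac14\ip{u_-}{\Gamma'u_-}+\|u\|^2
\]
needs at most $m$ auxiliary states, because $\Gamma u_+=\sum_lX^l$. By
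\eqref{eq:impactPhi} and $\|u_-\|\le2L$, we have $|\Xi-\Phi|\le nL^2/(m+1)$ on
$\cU^{(2)}$. Hence $\alpha(\Xi)\le\alpha(\Phi)+2nL^2/(m+1)$. By (ii),
$\alpha(\Phi)\le4L^2\le4nL^2/(m+1)$, which proves (iii).

The last assertion follows from (i) and (ii) by letting $\lambda\to\infty$.
\end{proof}

\begin{Remark}
Adding players with $B_i=0$, $D_i^h=0$ and cost $\|u_i\|^2$ leaves $\alpha(\Phi)$
unchanged and preserves the lower bounds. So, for every $N\ge2$, the supremum of
\[
\inf\{\alpha(\Xi):\ \Xi\text{ is a Markov functional}\}\big/\alpha(\Phi)
\]
over the games of Section~\ref{sec:game} with state dimension $n$ and
$\alpha(\Phi)>0$ lies between $n/2$ and $4n+1$.
\end{Remark}

\section{Concluding remarks}

For the open-loop stochastic LQ games considered here, the variational processes
can always be removed from the state. The resulting increase of $\alpha$ is at
most linear in the state dimension, and no potential on the original state does
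better in the worst case. The price impact game also shows that an LQ potential
may need a number of auxiliary states proportional to $n$ to keep the increase
bounded.

Three questions remain open. The first is the best constant in front of $n$,
which lies between $\frac12$ and $4$. The second is whether, in every two-player
game, $m$ auxiliary states reduce the factor to $O(1+n/(m+1))$; we have proved
this only for the family \eqref{eq:impact}. The third is whether a comparison
like Theorem~\ref{thm:main} holds for coupled nonlinear dynamics.

\begin{thebibliography}{99}

\bibitem{CT} A. Culiuc and S. Treil,
The Carleson embedding theorem with matrix weights,
{\it International Mathematics Research Notices}, 2019; arXiv:1508.01716.

\bibitem{FH} A. Fonseca-Morales and O. Hern\'andez-Lerma,
Potential differential games,
{\it Dynamic Games and Applications}, 8(2), 254--279, 2018.

\bibitem{Glover} K. Glover,
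All optimal Hankel-norm approximations of linear multivariable systems and their
$L^\infty$-error bounds,
{\it International Journal of Control}, 39(6), 1115--1193, 1984.

\bibitem{GLZ} X. Guo, X. Li and Y. Zhang,
An $\alpha$-potential game framework for $N$-player dynamic games,
{\it SIAM Journal on Control and Optimization}, 63(4), 2964--3005, 2025.

\bibitem{GLZjump} X. Guo, X. Li and Y. Zhang,
Distributed games with jumps: an $\alpha$-potential game approach,
{\it arXiv:2508.01929}, 2025.

\bibitem{GWZ} X. Guo, M. Wang and Y. Zhang,
Limit theory for $N$-player $\alpha$-potential games,
{\it arXiv:2606.09815}, 2026.

\bibitem{GZ} X. Guo and Y. Zhang,
Towards an analytical framework for dynamic potential games,
{\it SIAM Journal on Control and Optimization}, 63(2), 1213--1242, 2025.

\bibitem{HS} C. Hao and J. Shi,
An $\alpha$-potential game approach to $N$-player stochastic linear-quadratic
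differential games,
{\it arXiv:2608.04386}, 2026.

\bibitem{MatrixHardy} Hardy's inequalities with matrix weights,
{\it arXiv:2612.22148}, 2026.

\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski,
The main triangle projection in matrix spaces and its applications,
{\it Studia Mathematica}, 34, 43--68, 1970.

\bibitem{MT} A. Megretski and S. Treil,
Power distribution inequalities in optimization and robustness of uncertain
systems,
{\it Journal of Mathematical Systems, Estimation, and Control}, 3(3), 301--319, 1993.

\bibitem{MS} D. Monderer and L. S. Shapley,
Potential games,
{\it Games and Economic Behavior}, 14(1), 124--143, 1996.

\bibitem{Muck} B. Muckenhoupt,
Hardy's inequality with weights,
{\it Studia Mathematica}, 44, 31--38, 1972.

\bibitem{NPTV} F. Nazarov, G. Pisier, S. Treil and A. Volberg,
Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts,
{\it Journal f\"ur die reine und angewandte Mathematik}, 542, 147--171, 2002.

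\bibitem{PZ} P. Plank and Y. Zhang,
Learning distributed equilibria in linear-quadratic stochastic differential
games: an $\alpha$-potential approach,
{\it arXiv:2602.16555}, 2026.

\bibitem{Strehle} E. Strehle,
Optimal execution in a multiplayer model of transient price impact,
{\it Market Microstructure and Liquidity}, 3, 2017.

\bibitem{SLY} J. Sun, X. Li and J. Yong,
Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal
control problems,
{\it SIAM Journal on Control and Optimization}, 54(5), 2274--2308, 2016.

\bibitem{VKS} B. Varga, G. L. Kiss and A. Schwung,
An $\alpha$-potential linear approximation for LQ differential games,
{\it arXiv:2611.25149}, 2026.

\bibitem{Zyg} A. Zygmund,
{\it Trigonometric Series}, Vol.~II, 2nd edition,
Cambridge University Press, 1959.

\end{thebibliography}
\end{document}
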